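# Dimension-Free Displacement Bounds for Self-Adaptive Algorithms for Polyhedral Mixed Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed split feasibility problem combines convex constraints with a linear equation. We ask how far its self-adaptive gradient algorithm can travel in small steps when the constraint sets are described by $r$ linear inequalities in total. For relaxation parameters in a fixed compact subinterval of $(0,2)$, we prove that the squared distance between two iterates is at most $2^{O(r\log r)}$ times the sum of the squared steps between them. The constant is independent of the Hilbert spaces, the operators and the position of the half-spaces, and the equation may be ill-posed. For consistent problems we deduce a uniform bound on the quadratic variation of the iterates, also with summable multi-step inertial terms. Finite-dimensional examples show that the constant must grow at least like $2^{r/2}$. This determines its logarithm up to a factor of order $\log r$.

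**Keywords.** Displacement inequality; Mixed split feasibility problem; Multi-step inertial algorithm; Nonnegative factorization.

**2020 MSC.** 47J25, 65K10, 90C25.

## 1. Introduction

The split feasibility problem of Censor and Elfving [6] asks for a point of a closed convex set whose image under a bounded linear operator lies in a second closed convex set. Byrne [4] solved it by the CQ algorithm, and López et al. [12] used a step size of Polyak type that needs no operator norm. Reich et al. [14] added a linear equation to a model with several output sets. Their *mixed split feasibility problem* (MSFP) is to find a point of

$$\Omega=\Big\{x\in C:\ A_ix\in Q_i\ (1\le i\le N),\ \ \sum_{i=1}^N B_iA_ix=y\Big\}.$$

The usual assumptions are as follows.

(A.1) $C\subset\mathscr H$ and $Q_i\subset\mathscr H_i$ are nonempty closed convex subsets of real Hilbert spaces.

(A.2) $A_i:\mathscr H\to\mathscr H_i$ and $B_i:\mathscr H_i\to\mathscr K$ are bounded linear operators, where $\mathscr K$ is a real Hilbert space.

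(A.3) $y\in\mathscr K$.

(A.4) $\Omega\ne\emptyset$.

Put

$$Tx=\Big(x,A_1x,\dots,A_Nx,\sum_iB_iA_ix\Big),\qquad Z=C\times Q_1\times\dots\times Q_N\times\{y\},$$

and let $\psi(x)=Tx-P_Z(Tx)$. The function $F=\frac12\|\psi\|^2$ vanishes exactly on $\Omega$, and $\nabla F=T^*\psi$. Fix $[a,b]\subset(0,2)$. The method of [14] is the following.

**Algorithm 1**

*Step 1.* Take $x_0\in\mathscr H$ and parameters $\rho_n\in[a,b]$.

*Step 2.* For $n=0,1,\dots$, put $D_n=\|\psi(x_n)\|^2$, $E_n=\|\nabla F(x_n)\|^2$ and $x_{n+1}=x_n-\gamma_n\nabla F(x_n)$. Here $\gamma_n=\rho_nD_n/E_n$ if $E_n\neq0$, and $\gamma_n=0$ otherwise.

Gong et al. [7] added multi-step inertial terms and proved weak convergence. They obtained strong convergence by a further viscosity step. Their test problem has hundreds of equations but only four inequalities, since $C,Q_1,Q_2,Q_3$ are half-spaces. This imbalance suggests a question.

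*Does the number of inequalities alone limit how much the iterates can wander, whatever the equation? If so, how fast does the limit grow with that number?*

We measure wandering by the best constant $\kappa$ in

$$\|x_n-x_m\|^2\le\kappa\sum_{k=m}^{n-1}\|x_{k+1}-x_k\|^2\qquad(m<n).\tag{1.1}$$

Sakai [15] proved such an inequality for quasi-periodic products of orthogonal projections. Kirchheim, Kopecká and Müller [10, 11] treated arbitrary products of projections onto finitely many subspaces of finite dimension or codimension. Bauschke and Tung [2] studied the summability of step lengths for projections onto polyhedral cones. These results do not cover inequalities coupled with an arbitrary operator equation.

Other known estimates depend on the dimension, as do the length bounds of Manselli and Pucci [13], or on moduli of regularity, as do the rates of Cegielski, Reich and Zalas [5]. For general convex sets, Hundal's example [9] shows that projection methods can wander forever.

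We make one further assumption. A set has a *lift of size $s$* if it is the image, under a bounded linear operator, of the intersection of a closed affine subspace of a Hilbert space with at most $s$ closed half-spaces.

(A.5) The sets $C,Q_1,\dots,Q_N$ have lifts whose sizes sum to at most $r$, where $r\ge1$.

Assumption (A.5) holds when the sets are described by $r$ linear inequalities and any number of linear equations. The test problem of [7] has $r=4$. The $\ell_1$-ball of $\mathbb R^m$ has a lift of size $2m$, although it has $2^m$ facets.

Under (A.1)–(A.3) and (A.5), we prove (1.1) for Algorithm 1 with $\kappa=K_r/a$, where

$$K_r=600\,(780r)^{260r}.$$

The numerical constants are not optimized. Section 3 contains this result and its inertial version. Section 4 shows that, for $r\ge14$, no constant smaller than $(2-b)2^{\lfloor r/2\rfloor}/12$ works for all such problems.

## 2. Preliminaries

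For weights $\mu_i\ge0$ we write $\mu[k,l]=\sum_{i=k}^{l-1}\mu_i$. Inequalities between vectors of $\mathbb R^r$ are coordinatewise.

**Lemma 2.1** (see [1]). *If $Z$ is nonempty, closed and convex, then $\langle u-P_Zu,P_Zu-w\rangle\ge0$ for all $u$ and all $w\in Z$. If $Z$ is also a cone, then $\langle u-P_Zu,w\rangle\le0$ for all $w\in Z$.*

The next lemma is the easy direction of Yannakakis' factorization theorem [16].

**Lemma 2.2.** *Under (A.5) there is a map $g:Z\to\mathbb R^r_+$ with the following property. Every continuous affine function that is nonnegative on $Z$ and vanishes somewhere on $Z$ coincides on $Z$ with $\langle d,g(\cdot)\rangle$ for some $d\in\mathbb R^r_+$.*

*Proof.* Taking the product of the lifts, write $Z=\Phi(P)$ with $P=\{u\in V:\ell_j(u)\ge0,\ 1\le j\le r\}$. Here $V$ is a closed affine subspace and the $\ell_j$ are continuous and affine. For $w\in Z$ choose $u\in P$ with $\Phi u=w$, and put $g(w)=(\ell_j(u))_j$.

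If $\varphi$ is a function as in the statement, then $\varphi\circ\Phi$ attains its minimum $0$ on $P$ at some $u_0$. By Farkas' lemma, its gradient along $V$ is a nonnegative combination of the gradients along $V$ of the $\ell_j$ that vanish at $u_0$. Hence $\varphi\circ\Phi=\sum_jd_j\ell_j$ on $V$ with $d\ge0$. □

The following lemma passes from the colour classes of a sequence to the whole sequence. The loss is only polynomial in the number of colours.

**Lemma 2.3.** *Let $z_0,\dots,z_n\in\mathscr H$ satisfy $\|z_{i+1}-z_i\|^2\le\mu_i$. Suppose that the indices are coloured with at most $p$ colours, and that*

$$\|z_{k_s}-z_{k_0}\|^2\le3\Big(\sum_{\nu=0}^{s-1}\|z_{k_{\nu+1}}-z_{k_\nu}\|^2+\mu[k_0,k_s]\Big)\tag{2.1}$$

*whenever $k_0<\dots<k_s$ have the same colour. Then $\|z_l-z_k\|^2\le6p^{130}\mu[k,l]$ for all $k<l$.*

*Proof.* The hypotheses persist when the weights are increased, so by a limiting argument we may assume that all $\mu_i>0$. We use induction on $p$. For $p=1$, apply (2.1) to consecutive indices.

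Let $p\ge2$ and $p'=\lfloor29p/30\rfloor$, so that $1\le p'<p$. Let $R$ be the largest of the ratios $\|z_l-z_k\|^2/\mu[k,l]$. After passing to a subinterval, we may assume that $\|z_n-z_0\|^2=R\mu$, where $\mu=\mu[0,n]$.

Put $t_0=0$. As long as possible, let $t_{\nu+1}$ be the least index such that $[t_\nu,t_{\nu+1}]$ carries more than $p'$ colours. Call these intervals *blocks*, and call the remaining interval the *tail*. The tail carries at most $p'$ colours, and so does a block without its last index. By induction and the Cauchy–Schwarz inequality,

$$\|z_l-z_k\|^2\le w\,\mu[k,l],\qquad w=6p'^{\,130}+1,$$

whenever $k<l$ lie in one block or in the tail.

Each block misses fewer than $p/30$ of the $p$ colours. By averaging, there is a colour such that the blocks missing it have total weight at most $\mu/30$. Call those blocks *bad* and the others *good*. Select one index of this colour in each good block.

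The selected indices cut $[0,n]$ into pieces. Each piece consists of at most one run of consecutive bad blocks and at most two further intervals, each contained in a good block or in the tail. Let $X$ be the sum of the squared displacements over the pieces. Using the ratio $R$ on the bad runs and $w$ elsewhere, we get

$$X\le3\Big(2w+\frac R{30}\Big)\mu.$$

Now apply (2.1) to the selected indices, and add the first and last pieces by Cauchy–Schwarz. This gives $\|z_n-z_0\|^2\le5(X+\mu)$, which also holds if fewer than two indices were selected. Thus $R\le30w+R/2+5$, and

$$R\le430\,p'^{\,130}\le430\,e^{-13/3}p^{130}\le6p^{130}.\qquad\square$$

**Lemma 2.4.** *Let $z_0,\dots,z_n\in\mathscr H$ satisfy $\|z_{i+1}-z_i\|^2\le\mu_i$. Suppose that there are $d_i,g_l\in\mathbb R^r_+$ with*

$$\Big|\,\|z_l-z_k\|^2-\sum_{i=k}^{l-1}\langle d_i,g_l\rangle\Big|\le\mu[k,l]\qquad(k<l).\tag{2.2}$$

*Then $\|z_l-z_k\|^2\le\Lambda_r\,\mu[k,l]$ for all $k<l$, where $\Lambda_r=144(780r)^{260r}$.*

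*Proof.* As before, assume that all $\mu_i>0$ and that the largest ratio $R=\max_{k<l}\|z_l-z_k\|^2/\mu[k,l]$ is attained at $(0,n)$. Define $\bar g_l\in\mathbb R^r_+$ by

$$\bar g_{l,j}=\max_{l\le l'\le n}g_{l',j}.$$

These vectors are nonincreasing in $l$.

**Claim 1.** $\sum_{i=0}^{n-1}\langle d_i,\bar g_{i+1}\rangle\le2r(R+1)\mu[0,n]$.

Fix $j$ and $\nu\in\mathbb Z$. The indices $l'\ge1$ with $2^\nu<\bar g_{l',j}\le2^{\nu+1}$, if there are any, form an interval $\{k+1,\dots,l\}$. Either $l=n$ or $\bar g_{l+1,j}<\bar g_{l,j}$, and in both cases $\bar g_{l,j}=g_{l,j}$. By nonnegativity and (2.2),

$$\sum_{i=k}^{l-1}d_{i,j}\bar g_{i+1,j}\le2\sum_{i=k}^{l-1}\langle d_i,g_l\rangle\le2(R+1)\mu[k,l].$$

Summing over $\nu$ and $j$ proves the claim.

Put $L=\lceil\log_2(2r(R+1))\rceil$ and $\tilde\mu_i=\mu_i+2^{-L}\langle d_i,\bar g_{i+1}\rangle$. Claim 1 gives $\tilde\mu[0,n]\le2\mu[0,n]$.

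**Claim 2.** Some colouring with $(L+1)^r$ colours satisfies (2.1) for the weights $\tilde\mu_i$.

Give the index $l$ the colour $(\chi_1,\dots,\chi_r)$ defined as follows. If $g_{l,j}\le2^{-L}\bar g_{l,j}$, put $\chi_j=L$. Otherwise, let $\chi_j\in\{0,\dots,L-1\}$ be determined by

$$2^{-\chi_j-1}\bar g_{l,j}<g_{l,j}\le2^{-\chi_j}\bar g_{l,j}.$$

If $k\le l$ have the same colour, then $\bar g_l\le\bar g_k$ yields $g_l\le2g_k+2^{-L}\bar g_l$. For indices $k_0<\dots<k_s$ of one colour, two applications of (2.2) therefore give

$$\begin{aligned}\|z_{k_s}-z_{k_0}\|^2&\le\mu[k_0,k_s]+\sum_{\nu=0}^{s-1}\sum_{i=k_\nu}^{k_{\nu+1}-1}\langle d_i,\,2g_{k_{\nu+1}}+2^{-L}\bar g_{i+1}\rangle\\&\le2\sum_{\nu=0}^{s-1}\|z_{k_{\nu+1}}-z_{k_\nu}\|^2+3\tilde\mu[k_0,k_s].\end{aligned}$$

**Claim 3.** $R\le\Lambda_r$.

Lemma 2.3 and Claim 2 give $R\le12(L+1)^{130r}$. We may assume $R\ge16r$. Then

$$L+1\le\log_2(8r(R+1))\le3\ln R\le780r\,R^{1/(260r)}.$$

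Hence $R\le12(780r)^{130r}R^{1/2}$, which is the claim. □

## 3. Main Results

We first recall the multi-step inertial method of [7]. Its authors impose an additional cap on the coefficients, which we do not need.

**Algorithm 2**

*Step 1.* Take $x_0,\dots,x_{-q}\in\mathscr H$, parameters $\rho_n\in[a,b]$, and $\varepsilon_n\ge0$ with $\varepsilon:=\sum_n\varepsilon_n<\infty$.

*Step 2.* For $n=0,1,\dots$, choose real $\Delta_{i,n}$ with $\sum_{i=0}^{q-1}|\Delta_{i,n}|\,\|x_{n-i}-x_{n-i-1}\|\le\varepsilon_n$, and put

$$y_n=x_n+\sum_{i=0}^{q-1}\Delta_{i,n}(x_{n-i}-x_{n-i-1}),\qquad x_{n+1}=y_n-\gamma_n\nabla F(y_n).$$

Here $\gamma_n$ is as in Algorithm 1, with $D_n=\|\psi(y_n)\|^2$ and $E_n=\|\nabla F(y_n)\|^2$.

Algorithm 1 is the case $\varepsilon=0$. The first theorem covers both algorithms, as well as constant step sizes $0\le\gamma\le2/\|T\|^2$. It does not require consistency.

**Theorem 3.1.** *Assume (A.1)–(A.3) and (A.5). Let $x_{n+1}=y_n-\gamma_n\nabla F(y_n)$, where the $y_n$ are arbitrary, $\gamma_n\ge0$ and $\gamma_nE_n\le2D_n$. Then, for $m<n$,*

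$$\|y_n-y_m\|\le\Big(K_r\sum_{k=m}^{n-1}\gamma_kD_k\Big)^{1/2}+3K_r\sum_{k=m+1}^n\|y_k-x_k\|.\tag{3.1}$$

*In particular, Algorithm 1 satisfies (1.1) with $\kappa=K_r/a$.*

*Proof.* Fix $m<n$, and let $\delta$ be the diameter of $\{y_m,\dots,y_n\}$. Put

$$\tau_i=\gamma_iD_i,\qquad\sigma_i=\|y_i-x_i\|,\qquad\eta_i=\tau_i+\sigma_{i+1}(2\delta+\sigma_{i+1}),$$

and write $\pi(z)=P_Z(Tz)$.

The affine function $w\mapsto2\gamma_i\langle\psi(y_i),\pi(y_i)-w\rangle$ is nonnegative on $Z$ by Lemma 2.1, and it vanishes at $\pi(y_i)$. By Lemma 2.2 it equals $\langle d_i,g(w)\rangle$ on $Z$ for some $d_i\in\mathbb R^r_+$. Since $T=\psi+\pi$, expanding the square gives, for every $z\in\mathscr H$,

$$\|y_i-z\|^2-\|x_{i+1}-z\|^2=(2\tau_i-\gamma_i^2E_i)-2\gamma_i\langle\psi(y_i),\psi(z)\rangle+\langle d_i,g(\pi(z))\rangle.\tag{3.2}$$

The first term on the right lies in $[0,2\tau_i]$. We write $g_l=g(\pi(y_l))$.

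**Claim 1.** Let $m\le u<v\le n$.

(i) If $D_v\le D_i$ for $u\le i<v$, then $\big|\,\|y_v-y_u\|^2-\sum_{i=u}^{v-1}\langle d_i,g_v\rangle\big|\le4\eta[u,v]$.

(ii) If $D_u\le D_i$ for $u\le i<v$, then $\|y_v-y_u\|^2\le2\eta[u,v]$.

We compare with an iterate of least residual, a device of Hanke, Neubauer and Scherzer [8]. Take $z=y_v$ in case (i) and $z=y_u$ in case (ii). In both cases,

$$|2\gamma_i\langle\psi(y_i),\psi(z)\rangle|\le2\tau_i,\qquad\big|\,\|y_{i+1}-z\|^2-\|x_{i+1}-z\|^2\big|\le\sigma_{i+1}(2\delta+\sigma_{i+1}).$$

Sum (3.2) over $u\le i<v$. After $x_{i+1}$ is replaced by $y_{i+1}$, the left side telescopes to $\|y_v-y_u\|^2$ in case (i) and to $-\|y_v-y_u\|^2$ in case (ii). This proves (i). For (ii), discard the last term of (3.2), which is nonnegative.

**Claim 2.** $\|y_l-y_k\|^2\le K_r\,\eta[k,l]$ for $m\le k<l\le n$.

Put $k_0=k$. As long as possible, let $k_{\nu+1}$ be the first index $i\in(k_\nu,l]$ with $D_i<D_{k_\nu}$. Let $k_s$ be the last index obtained. Then Claim 1(i) applies to every pair $k_\nu<k_{\nu'}$. Claim 1(ii) applies to consecutive pairs, and also to $(k_s,l)$ if $k_s<l$.

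Thus Lemma 2.4 applies to the points $y_{k_\nu}$, with weights $4\eta[k_\nu,k_{\nu+1}]$ and vectors $\sum_{i=k_\nu}^{k_{\nu+1}-1}d_i$ and $g_{k_\nu}$. We obtain

$$\|y_{k_s}-y_k\|^2\le4\Lambda_r\,\eta[k,k_s],\qquad\|y_l-y_{k_s}\|^2\le2\eta[k_s,l].$$

The claim follows by Cauchy–Schwarz, because $4\Lambda_r+2\le K_r$.

**Claim 3.** Inequalities (3.1) and (1.1) hold.

Let $\sigma=\sum_{k=m+1}^n\sigma_k$. Claim 2 gives $\delta^2\le K_r(\tau[m,n]+2\delta\sigma+\sigma^2)$. Hence

$$\delta\le2K_r\sigma+\big(K_r\tau[m,n]+K_r\sigma^2\big)^{1/2}\le\big(K_r\tau[m,n]\big)^{1/2}+3K_r\sigma.$$

For Algorithm 1 we have $\sigma=0$ and $\|x_{k+1}-x_k\|^2=\rho_k\tau_k\ge a\tau_k$. □

For consistent problems the right side of (3.1) can be bounded in advance.

**Theorem 3.2.** *Assume (A.1)–(A.5). Let $\{x_n\}$ be generated by Algorithm 2, and put $R_0=\operatorname{dist}(x_0,\Omega)+\varepsilon$.*

*(i) For all indices $0\le n_0<n_1<\cdots$,*

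$$\Big(\sum_i\|x_{n_{i+1}}-x_{n_i}\|^2\Big)^{1/2}\le W:=\Big(\frac{2K_r}{2-b}\Big)^{1/2}R_0+5K_r\varepsilon.$$

*Thus the sequence makes at most $W^2/t^2$ successive moves of length at least $t>0$, and it converges in norm to some $x^*\in\Omega$.*

*(ii) For Algorithm 1 and every $m$,*

$$\frac{2-b}{b}\sum_{k\ge m}\|x_{k+1}-x_k\|^2\le\|x_m-x^*\|^2\le\frac{K_r}{a}\sum_{k\ge m}\|x_{k+1}-x_k\|^2.$$

*Proof.* For $p\in\Omega$, (3.2) gives

$$(2-\rho_k)\tau_k\le\|y_k-p\|^2-\|x_{k+1}-p\|^2.\tag{3.3}$$

Take $p=P_\Omega x_0$. Since $\|y_k-x_k\|\le\varepsilon_k$, we get $\|x_{k+1}-p\|\le\|y_k-p\|\le R_0$. Consequently,

$$(2-b)\tau_k\le2R_0\big(\|x_k-p\|-\|x_{k+1}-p\|+\varepsilon_k\big),\qquad\sum_k\tau_k\le\frac{2R_0^2}{2-b}.\tag{3.4}$$

The bound in (i) follows from (3.1) and Minkowski's inequality. Passing from $y_n$ to $x_n$ costs at most $2\varepsilon$. In particular, $\{x_n\}$ is a Cauchy sequence.

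Lemma 2.1 gives $D_k\le\langle\nabla F(y_k),y_k-p\rangle$, so $E_k=0$ implies $D_k=0$. Also $E_k\le\|T\|^2D_k$. Hence $aD_k\le\|T\|^2\tau_k\to0$, and the limit belongs to $\Omega$.

The left inequality in (ii) follows by summing (3.3) with $p=x^*$. The right one follows by letting $n\to\infty$ in (1.1). □

## 4. Worst-Case Examples

We now show that exponential dependence on $r$ is necessary. Like the test problem of [7], our examples are finite-dimensional, consist of half-spaces and a homogeneous equation, and have $0$ as their only solution.

The iterates will follow a chain of quarter circles, as in Hundal's construction [9]. The number of inequalities is logarithmic in the number of points on the chain, in the spirit of the polyhedral approximation of Ben-Tal and Nemirovski [3].

**Theorem 4.1.** *Let $r\ge14$ and $s=\lfloor r/2\rfloor$. There are two finite-dimensional problems satisfying (A.1)–(A.5), each with $\Omega=\{0\}$ and an initial point of norm one, on which Algorithm 1 behaves as follows for every choice of $\rho_n\in[a,b]$.*

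*(i) In the first problem, there is an $n$ with*

$$\|x_n-x_0\|\ge1\qquad\text{and}\qquad\sum_{k<n}\|x_{k+1}-x_k\|^2\le\frac{12}{2-b}\,2^{-s}.$$

*(ii) In the second problem, more than $2^{s/2}/9$ iterates have pairwise distances at least $1$.*

*Proof.* For (i), take $J=1$ and $M=2^s-1$. For (ii), take $J=\lfloor2^{s/2}/9\rfloor$ and $M=75J$. In both cases $J\ge1$, $JM<2^s$ and $J/M\le1/75$.

Put $\theta=\pi/(2M)$ and $\xi=1/(500M^2)$. Let $e_0,\dots,e_J,f_0,\dots,f_{JM}$ be orthonormal, and define

$$z_{kM+t}=\cos(t\theta)e_k+\sin(t\theta)e_{k+1}\qquad(0\le k<J,\ 0\le t\le M).$$

For $i=kM+t$ with $t<M$, put

$$v_i=z_{i+1}-\cos\theta\,z_i=\sin\theta\,\big(-\sin(t\theta)e_k+\cos(t\theta)e_{k+1}\big).$$

Write $S(i,l)=\langle v_i,z_l\rangle$. Then $S(i,i)=0$, and $S(i,l)\ge0$ for $l\ge i$.

**Claim 1.** There are $d_i,g_l\in\mathbb R^{2s}_+$ with

$$\sum_{l\ge i}\big|S(i,l)-\langle d_i,g_l\rangle\big|\le\xi^2/2\qquad(0\le i<JM).\tag{4.1}$$

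First fix $1\le m\le JM$, and choose $k$ with $kM<m\le m':=(k+1)M$. For $i<m$, the vector $v_i$ lies in $\operatorname{span}(e_0,\dots,e_{k+1})$. For $l\ge m$, the projection of $z_l$ onto this span has the form $u_lz_m+u_l'z_{m'}$ with $u_l,u_l'\ge0$. Hence

$$S(i,l)=u_lS(i,m)+u_l'S(i,m')\qquad(i<m\le l).\tag{4.2}$$

We use two coordinates for each level $h=1,\dots,s$. Let $\zeta>0$. Consider a dyadic interval $[\nu2^h,(\nu+1)2^h)$ whose midpoint $m$ is at most $JM$, with the notation of (4.2).

- For $i$ in its left half, the level-$h$ coordinates of $d_i$ are $\zeta^{-\nu}(S(i,m),S(i,m'))$.
- For $l\le JM$ in its right half, the level-$h$ coordinates of $g_l$ are $\zeta^\nu(u_l,u_l')$.

All remaining coordinates are zero.

Let $i\le l$. A level at which $i$ and $l$ lie in different intervals contributes $O(\zeta)$ to $\langle d_i,g_l\rangle$. A level at which they lie in the same half of one interval contributes $0$. If $i<l$, exactly one level remains, and it contributes $S(i,l)$ by (4.2). So (4.1) holds for small $\zeta$, which we now fix.

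We next define the problem. Let $\mathscr H$ be the span of the independent vectors $w_l=z_l+\xi f_l$, and write $x=\sum_l\alpha_l(x)w_l$. Then $|\alpha_l(x)|\le\|x\|/\xi$. Take $N=2s$, $C=\mathscr H$, $A_j=I$, $y=0$ and

$$Q_j=\Big\{x\in\mathscr H:\sum_l\alpha_l(x)g_{l,j}\ge0\Big\},\qquad B_1x=\big(\lambda^l\alpha_l(x)\big)_{l=0}^{JM},\qquad B_j=0\quad(j>1).$$

Here $\lambda\in(0,1)$ will be small. We have $\Omega=\{0\}$ and $\|\psi(w_l)\|=\lambda^l$.

Start at $x_0=w_0$. By (3.3), all iterates have norm at most $\|w_0\|\le2$. Let $n_i$ be the first index with $\|\psi(x_{n_i})\|\le\lambda^{i-1/2}$. These indices exist by Theorem 3.2, and $0=n_0\le n_1\le\cdots$. The implied constants below are independent of $\lambda$ and of $\{\rho_n\}$.

**Claim 2.** For small $\lambda$, we have $\langle x_{n_i},v_i\rangle\ge-2\xi$ for $0\le i<JM$.

For $i=0$ the inner product is zero. Let $i\ge1$ and $\alpha_l=\alpha_l(x_{n_i})$. The residual bound gives $\operatorname{dist}(x_{n_i},Q_j)\le\lambda^{1/2}$ for all $j$, and $|\alpha_l|\le\lambda^{1/2}$ for $l<i$. Now

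$$\langle x_{n_i},v_i\rangle=\Big\langle d_i,\sum_l\alpha_lg_l\Big\rangle+\sum_l\alpha_l\big(S(i,l)-\langle d_i,g_l\rangle\big).$$

The first term is at least $-O(\lambda^{1/2})$. In the last sum, the terms with $l<i$ are $O(\lambda^{1/2})$. By (4.1), the terms with $l\ge i$ have total absolute value at most $\xi$. This proves the claim.

**Claim 3.** For small $\lambda$, we have $\langle x_{n_i}-x_{n_{i-1}},w_i\rangle\ge-\xi$ for $1\le i\le JM$.

For $k<n_i$ we have $\|\psi(w_i)\|\le\lambda^{1/2}\|\psi(x_k)\|$. Since $Z$ is a cone, Lemma 2.1 gives

$$\langle\nabla F(x_k),w_i\rangle\le\langle\psi(x_k),\psi(w_i)\rangle\le\lambda^{1/2}D_k.$$

Thus $\langle x_{k+1}-x_k,w_i\rangle\ge-\lambda^{1/2}\tau_k$, and (3.4) proves the claim.

**Claim 4.** The iterates $x_{n_i}$ follow the points $z_i$, and (i) and (ii) hold.

Put $c_i=\langle x_{n_i},z_i\rangle$, so that $c_0=1$. Since $\|w_l-z_l\|=\xi$, Claims 3 and 2 give

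$$c_{i+1}\ge\langle x_{n_i},z_{i+1}\rangle-5\xi\ge c_i\cos\theta-7\xi.$$

Therefore, for $0\le i\le JM$,

$$c_i\ge1-JM\Big(\frac{\theta^2}2+7\xi\Big)\ge1-\frac{5J}{4M}.$$

Using $2c_i-1\le\|x_{n_i}\|^2\le\|x_0\|^2=1+\xi^2$, we obtain

$$\|x_{n_i}-z_i\|^2\le\frac{3J}M\le\frac1{25},\qquad\|x_0\|^2-\|x_{n_i}\|^2\le\frac{3J}M.\tag{4.3}$$

Since $z_{kM}=e_k$, the $J+1$ iterates $x_{n_{kM}}$ have pairwise distances at least $\sqrt2-\frac25$, which exceeds $\|w_0\|$. The iteration is positively homogeneous, so we may divide the whole sequence by $\|w_0\|$. This proves (ii) and the first inequality of (i), with $n=n_M$.

Finally, for $J=1$, (3.3) and (4.3) give

$$\sum_{k<n_M}\|x_{k+1}-x_k\|^2\le\frac b{2-b}\cdot\frac3M\le\frac{12}{2-b}\,2^{-s}.$$

The normalization only decreases this sum. □

## 5. Concluding Remarks

Let $\kappa(r)$ be the least constant for which Algorithm 1, with $\rho_n\in[a,b]$, satisfies (1.1) on all problems obeying (A.1)–(A.5). For $r\ge14$ we have proved

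$$\frac{2-b}{12}\,2^{\lfloor r/2\rfloor}\le\kappa(r)\le\frac{600}{a}\,(780r)^{260r}.$$

Thus no choice of equation can push the constant beyond a bound set by the inequalities, while a suitable equation makes it exponential in their number.

We have not removed the factor $\log r$ between the two exponents. It enters in Lemma 2.4, where each slack is sorted into $L+1$ ranges rather than a bounded number. Whether $\kappa(r)=2^{O(r)}$ remains open.
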